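# A Regularized Quasi-Newton Method with $O(n^\beta\epsilon^{-3/2})$ Complexity under Relative Gradient Errors and a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruan and Yang proved an $O(\epsilon^{-2})$ complexity bound for a regularized quasi-Newton method with inexact first-order information. Their theorem needs bounded quasi-Newton matrices and a relative gradient error below $1/5$. We improve it for functions of $n$ variables that are bounded below and have Lipschitz gradient and Lipschitz Hessian, with known constants. Let the relative gradient error be at most a known $\theta<1$, and let $\beta>\beta_\theta:=\pi/(3\pi-2\arcsin\theta)$. We give a deterministic quasi-Newton method that reaches gradient norm $\epsilon$ with $O(n^\beta\epsilon^{-3/2}+n\ln(1/\epsilon))$ function and gradient evaluations. It tolerates the function errors allowed by Ruan and Yang and assumes no bound on its matrices. We also show that no deterministic method satisfies a bound of this form with $\beta<\beta_\theta$, even with exact function values.

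*Mathematics subject classification:* 90C30, 90C53, 68Q25.
*Key words:* Relative gradient error, Quasi-Newton method, Evaluation complexity, Lower bound.

## 1. Introduction

We study the possibly nonconvex problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where neither $f$ nor $g=\nabla f$ is available exactly. The aim is to find a point with $\|g(x)\|\le\epsilon$ using few evaluations.

Carter [6] established convergence of trust region methods under relative gradient errors. BFGS with bounded errors is analyzed in [22], and a regularized quasi-Newton method with inexact function values in [9]. Our starting point is the method adaQN of Ruan and Yang. It needs $O(\epsilon^{-2})$ iterations [16, Theorem 3.4] if its matrices are bounded, the relative gradient error is at most a constant below $1/5$, and the function errors are a small multiple of the squared gradient norm.

With only a Lipschitz gradient, $\epsilon^{-2}$ is the best dimension-free order [5]. With a Lipschitz Hessian and exact gradients, it becomes $\epsilon^{-7/4}$ [12, 23], and curvature information gives more in moderate dimension. Lazy finite differences need $O(n^{1/2}\epsilon^{-3/2})$ gradients or $O(n^{3/2}\epsilon^{-3/2})$ function values [7]. The quasi-Newton methods of [11, 13] need $O(n^{1/4}\epsilon^{-13/8})$ gradients. The best bound, $n^{1/3}\epsilon^{-3/2}$, is due to Adil *et al.* [1] up to logarithms, and is obtained without logarithms by Mokhtari and Patitucci [14]. Related lower bounds for exact oracles are in [21].

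These methods extract curvature from accurate differences. Under a fixed relative error, the difference of two nearby gradients may be pure noise. Such errors also obstruct full acceleration on quadratics, as Vasin and Gasnikov [20] show for linear-span methods.

We prove that the order $\epsilon^{-3/2}$ nevertheless survives every relative error $\theta\in[0,1)$. Put

$$\alpha_\theta=2-\frac2\pi\arcsin\theta,\qquad \beta_\theta=\frac1{1+\alpha_\theta}\in\Big[\frac13,\frac12\Big).$$

Let $L$ and $M$ be known Lipschitz constants of the gradient and Hessian, and let $\Delta=f(x_0)-\inf f$. For each $\beta>\beta_\theta$, and with the function errors allowed in [16], our method needs

$$O\Big(n^\beta\sqrt M\,\Delta\,\epsilon^{-3/2}+n\ln\big(2+L/\sqrt{M\epsilon}\big)\Big)\tag{1.2}$$

evaluations. The constant depends only on $\theta$ and $\beta$. The choice $\beta=0.35$ covers the whole error range of [16], and $\beta=1/2$ covers every $\theta<1$. We know of no earlier bound of order $\epsilon^{-3/2}$ for such first-order information whose leading factor is sublinear in $n$. We also prove that no deterministic method satisfies (1.2) with $\beta<\beta_\theta$. Thus every fixed positive error raises the exponent $1/3$.

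Section 2 describes the method and the sources of its ingredients. Section 3 proves (1.2) and derives a linear rate. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Problem and Algorithm

Every computed gradient, and every function value computed during iteration $k$, satisfies

$$\|\tilde g(x)-g(x)\|\le\theta\|g(x)\|,\qquad|\tilde f(x)-f(x)|\le\delta_k.\tag{2.1}$$

The errors may be adversarial. The method stops as soon as any computed gradient has $\|\tilde g(x)\|\le\epsilon$. Then $\|g(x)\|\le\epsilon/(1-\theta)$.

Fix $\alpha\in(1,\alpha_\theta)$ and a small $\lambda>0$ with $1/\lambda$ an integer. Define

$$\begin{gathered}h=\sqrt{\lambda^5\epsilon/M},\qquad D=Mh^3=\lambda^5\epsilon h,\qquad\kappa=\lambda^{-4\alpha/(\alpha-1)}n^{\alpha/(1+\alpha)},\\ \sigma=\kappa\epsilon/h,\qquad h_0=\epsilon/\sigma,\qquad T=\lambda^{-1}\big\lceil(\kappa/\lambda^2)^{1/\alpha}\big\rceil.\end{gathered}\tag{2.2}$$

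Here $\sigma$ is the regularization parameter. Note that $T\le\lambda^{-4}\kappa^{1/\alpha}\le\kappa$.

We keep a center $\bar x$ and an affine model $a+Bs$ of $g(\bar x+s)$. Both $a$ and $B$ are learned, and $B$ need not be symmetric. With $\mathcal B=[B,\ a/h_0]$ and $z=(s,h_0)$, the model is $\mathcal Bz$. We also keep a symmetric matrix $\Sigma\succeq I$ of order $n+1$. Let $[\Sigma]_1$ denote $\Sigma$ with all eigenvalues below $1$ raised to $1$. Moving the center by $d$ means setting

$$\bar x\leftarrow\bar x+d,\quad\mathcal B\leftarrow\mathcal BS,\quad\Sigma\leftarrow[S^\top\Sigma S]_1,\qquad S=\begin{pmatrix}I&d/h_0\\0&1\end{pmatrix}.\tag{2.3}$$

Given a residual $v$ at $z$, the quasi-Newton update is

$$\mathcal B\leftarrow\mathcal B+\frac{vz^\top\Sigma}{6z^\top\Sigma z},\qquad\Sigma\leftarrow\Big[\Sigma-\lambda^3\frac{\Sigma zz^\top\Sigma}{z^\top\Sigma z}\Big]_1.\tag{2.4}$$

This is a damped Broyden update in a variable metric, related to the sequential estimation of Thomas [19] and the space dilation of Shor [17]. As in [10], we learn only from rejected trial points.

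A large residual may come from the model or from the noise. Two function values are enough to decide between these causes.

**Algorithm 2.1:** Certified regularized quasi-Newton step at $\bar x$.

1. Find $s$ with $\|s\|\le8h$ such that $G:=a+Bs=-\sigma's$, where $\sigma'\ge\sigma$, and $\sigma'=\sigma$ if $\|s\|<8h$.
2. Evaluate $\tilde g=\tilde g(\bar x+s)$ and put $v=\tilde g-G$. If $\|v\|\le\lambda\|\tilde g\|$, return $G$.
3. Put $\hat v=v/\|v\|$. Return $G$ if
$$\frac{\tilde f(\bar x+s+h\hat v)-\tilde f(\bar x+s-h\hat v)}{2h}-G^\top\hat v\le\frac{\|v\|}3.\tag{2.5}$$
4. Apply (2.4) with $z=(s,h_0)$ and go to step 1.

Step 1 is solvable by Brouwer's theorem, applied to the projection of $s-(a+Bs+\sigma s)$ onto the ball.

The main method combines these steps by a fractional integral of order $\alpha$, with weights

$$b_j=\frac{j^\alpha-(j-1)^\alpha}{\Gamma(\alpha+1)}.$$

This choice is suggested by Bode's feedback loop with constant phase margin [2]. Frequency-domain methods for relative errors appear in [8].

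**Algorithm 2.2:** Accelerated regularized quasi-Newton method.

Set $\bar x=x_0$, $\mathcal B=0$ and $\Sigma=\operatorname{diag}\big((1+L^2/\sigma^2)I_n,\ 1+\|\tilde g(x_0)\|^2/\epsilon^2\big)$. For $k=0,1,\dots$:

1. Evaluate $\tilde g_k=\tilde g(x_k)$. If $\|\tilde g_k\|^2>(1-\theta)^2LD$, set $d_k=-\min\{h/\|\tilde g_k\|,1/(2L)\}\tilde g_k$ and go to step 5.
2. Set $u_0=0$ and $\nu_0=0$. For $t=1,\dots,T-1$, put
$$w_t=\sum_{i<t}b_{t-i}(1+\nu_i),\qquad y_t=\frac h{w_t}\sum_{i<t}b_{t-i}u_i.$$
Move the center to $x_k+y_t$, obtain $G_t$ from Algorithm 2.1, and put
$$u_t=-\frac{\lambda^2w_t}{\sigma h}G_t,\qquad\nu_t=\|u_t\|\sqrt{2+|c_t|/\sigma}.$$
Here $c_t$ is the central second difference quotient of $\tilde f$ at $x_k$ along $G_t/\|G_t\|$, with spacing $h$.
3. If some $d\in\{\pm\lambda^2y_t:1\le t<T\}$ has $\tilde f(x_k+d)\le\tilde f(x_k)-3D$, set $d_k=d$ and go to step 5.
4. Take an orthonormal basis $\{v_i\}$ of $V=\operatorname{span}\{G_t\}$. Interpolate $\tilde f(x_k+\cdot)$ by a quadratic on $V$ at the points $0$, $\pm hv_i$ and $h(v_i+v_j)$, $i<j$. Let $d_k$ minimize it over $\{d\in V:\|d\|\le h\}$.
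5. Set $x_{k+1}=x_k+d_k$, move the center to $x_{k+1}$, and add $\operatorname{diag}(I_n/\kappa,1)$ to $\Sigma$.

Since $\nu_i\ge\|u_i\|$, we always have $\|y_t\|\le h$ and $\|d_k\|\le h$.

## 3. Convergence Analysis

Write $g_k=g(x_k)$ and $H_k=\nabla^2f(x_k)$. The following assumptions hold throughout this section.

**Assumption 3.1.** *$f$ is twice continuously differentiable and bounded below.*

**Assumption 3.2.** *$g$ is $L$-Lipschitz, and $\nabla^2f$ is $M$-Lipschitz in the operator norm, where $L,M>0$.*

**Assumption 3.3.** *(2.1) holds with $\theta<1$ and $\delta_k\le\max\{\|g_k\|^2/L,\ D\}$.*

The condition $\delta_k<\mathcal A\|g_k\|^2$ of [16, Assumption 3.5] implies this bound on $\delta_k$, because $\mathcal A<1/L$ there.

The letter $C$ denotes positive constants that depend only on $\theta$ and $\alpha$, and not on $\lambda$. We assume $\lambda\le\lambda_0(\theta,\alpha)$, where $\lambda_0$ is small enough for the finitely many absorptions made below.

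We use two simple facts. First, $\delta_k\le D$ whenever step 2 of Algorithm 2.2 is reached. Second, in any inner product space, $\|u-v\|\le\vartheta\|v\|$ with $\vartheta\le1$ gives $2\langle u,v\rangle\ge\|u\|^2+(1-\vartheta^2)\|v\|^2$. Hence

$$\langle u,v\rangle\ge\tfrac12\|u\|^2,\qquad\langle u,v\rangle\ge\sqrt{1-\vartheta^2}\,\|u\|\|v\|.\tag{3.1}$$

### 3.1. The number of quasi-Newton updates

Each pass through Algorithm 2.1 either certifies the model at the trial point or improves it there by a fixed factor. The certificate is a relative error criterion of the kind used for proximal steps in [18].

**Lemma 3.1.** *Consider a pass through Algorithm 2.1 during iteration $k$ in which the method does not stop. Put $r=g_k+H_k(\bar x+s-x_k)$ and $e=r-G$. If $G$ is returned, then*

$$\|e\|\le(\theta+4\lambda)\|r\|,\qquad\|G\|\ge\epsilon/C.\tag{3.2}$$

*Otherwise,*

$$\|e-v/6\|^2+\sigma^2\|z\|^2\le(1-\lambda^3)\big(\|e\|^2+\sigma^2\|z\|^2\big).\tag{3.3}$$

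*Proof.* The trial point is within $9h$ of $x_k$, so $\|g(\bar x+s)-r\|\le41\lambda^5\epsilon$. Together with $\|\tilde g\|>\epsilon$ and (2.1), this gives

$$\|\tilde g\|/3\le\|r\|\le C\|\tilde g\|,\qquad\|\tilde g-r\|\le(\theta+\lambda)\|r\|.\tag{3.4}$$

A return in step 2 therefore satisfies the first part of (3.2).

In step 3 we have $\|v\|>\lambda\epsilon$. The left side of (2.5) differs from $e^\top\hat v$ by at most

$$41\lambda^5\epsilon+Mh^2/6+D/h\le\|v\|/6.$$

If (2.5) holds, then $e^\top v\le\|v\|^2/2$, so $\|e\|\le\|e-v\|=\|r-\tilde g\|$. This again gives the first part of (3.2). The second part follows from $\|r\|\ge\epsilon/3$.

If (2.5) fails, then $e^\top v\ge\|v\|^2/6$, so $\|e-v/6\|^2\le\|e\|^2-\|v\|^2/36$. By (3.4) and $\|v\|>\lambda\|\tilde g\|$,

$$\|e\|\le C\|v\|/\lambda,\qquad\sigma\|z\|\le\|G\|+\epsilon\le3\|v\|/\lambda.$$

Thus $\|v\|^2/36\ge(\lambda^2/C)(\|e\|^2+\sigma^2\|z\|^2)$, which implies (3.3). □

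We count the updates with a trace and log-determinant potential, in the tradition of [3].

**Lemma 3.2.** *The number of updates (2.4) in the first $K$ iterations is at most*

$$C\lambda^{-3}\Big[K\Big(T\ln\kappa+\frac n\kappa\Big)+n\ln\Big(2+\frac L\sigma\Big)+\ln\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\Big].$$

*In particular, every call of Algorithm 2.1 ends.*

*Proof.* During iteration $k$, define

$$E=\frac1\sigma\Big(\Big[H_k,\ \frac{g_k+H_k(\bar x-x_k)}{h_0}\Big]-\mathcal B\Big),\qquad\mathcal P=\operatorname{tr}\big((E^\top E+I)\Sigma^{-1}\big)+\ln\det\Sigma.$$

Then $\mathcal P\ge0$ and $Ez=e/\sigma$. Since $\|g_0\|^2\le2L\Delta$, the initial value of $\mathcal P$ is at most $Cn\ln(2+L/\sigma)+\ln(1+8L\Delta/\epsilon^2)$. Three operations change $\mathcal P$.

*An update.* Write $\Sigma^{-1}=P_0+zz^\top/(z^\top\Sigma z)$, so that $P_0\Sigma z=0$. Before $[\cdot]_1$ is applied, (2.4) multiplies $\det\Sigma$ by $1-\lambda^3$ and changes $\Sigma^{-1}$ into

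$$P_0+\frac{zz^\top}{(1-\lambda^3)z^\top\Sigma z}.$$

It leaves $EP_0E^\top$ unchanged and replaces $e$ by $e-v/6$. By (3.3), the trace in $\mathcal P$ does not increase. Applying $[\cdot]_1$ does not increase $\mathcal P$ either, because $\Sigma^{-1}$ decreases and $1/t+\ln t$ is minimal at $t=1$. Hence $\mathcal P$ falls by at least $\lambda^3$.

*A move of the center.* Here $E$ becomes $ES$, and $\|d\|/h_0\le2\kappa$. Replacing $\Sigma$ by $S^\top\Sigma S$ preserves $\operatorname{tr}(E\Sigma^{-1}E^\top)$ and $\det\Sigma$. Since $S$ fixes a hyperplane pointwise, $S^\top\Sigma S$ has at most one eigenvalue below $1$. That eigenvalue is at least $\|S^{-1}\|^{-2}\ge(1+2\kappa)^{-2}$. Raising it adds at most $2\ln(1+2\kappa)$ to $\ln\det\Sigma$ and does not increase $\operatorname{tr}(E\Sigma^{-1}E^\top)$.

The old and new inverses lie between $0$ and $I$ and differ by a matrix of rank at most $3$. So $\operatorname{tr}\Sigma^{-1}$ grows by at most $3$. There are at most $T$ moves per iteration.

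*Passing from $k$ to $k+1$.* The center is now $x_{k+1}$. Since $Mh\le\sigma/\kappa$ and $Mh^2\le\epsilon$, the matrix $E$ changes by $E'=[E_1,e_1]$ with $\|E_1\|\le1/\kappa$ and $\|e_1\|\le1$. The matrix $\Sigma$ changes by $\Sigma'=\operatorname{diag}(I_n/\kappa,1)$.

The expression $\xi^\top\Sigma^{-1}\xi=\max_z(2\xi^\top z-z^\top\Sigma z)$ is subadditive in $(\xi,\Sigma)$. Applying this to the rows of $E$, we see that the trace in $\mathcal P$ grows by at most $\operatorname{tr}(E'\Sigma'^{-1}E'^\top)\le n/\kappa+1$. The log-determinant grows by at most $\operatorname{tr}(\Sigma^{-1}\Sigma')\le n/\kappa+1$.

Adding these changes proves the lemma. □

### 3.2. Inequalities for fractional integrals

Put $\ell=1/\lambda$ and $\omega(t)=(\ell/(T-t))^\alpha$. For functions from $[0,T]$ to a Euclidean space, define

$$I^\alpha p(t)=\int_0^t\frac{(t-t')^{\alpha-1}}{\Gamma(\alpha)}p(t')\,dt',\qquad\langle p_1,p_2\rangle_W=\int_0^T(T-t)^{2\ell-1}p_1\cdot p_2\,dt.$$

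**Lemma 3.3.** *Let $p$ be bounded and measurable, and let $\mathcal K$ be self-adjoint. Put $Z=I^\alpha p$, $Y=\mathcal KZ$ and $\bar Y(t)=Y(\lfloor t\rfloor)$. Then*

$$\|\omega Z\|_W\le C\|p\|_W,\tag{3.5}$$

$$\langle Y,p\rangle_W\le\big(|\cos(\alpha\pi/2)|+C\lambda\big)\|Y\|_W\|p\|_W+\langle Y,\omega Z\rangle_W,\tag{3.6}$$

$$\|Y-\bar Y\|_W\le2\lambda\|Y\|_W+3\lambda^{-1}\|\mathcal Kp\|_W.\tag{3.7}$$

*Proof.* For $\operatorname{Re}\zeta>0$, let $\hat p(\zeta)=\int_0^T(T-t)^{\zeta-1}p(t)\,dt$. Plancherel's theorem in the variable $\ln(T-t)$ gives, for $b,c>0$,

$$\int_0^T(T-t)^{b+c-1}p_1\cdot p_2\,dt=\frac1{2\pi}\int_{\mathbb R}\hat p_1(b+i\xi)\cdot\hat p_2(c-i\xi)\,d\xi,\tag{3.8}$$

where the dot product is extended bilinearly. Put $\zeta=\ell+i\xi$. The beta integral gives

$$\hat Z(\zeta-\alpha)=\gamma_-\hat p(\zeta),\quad\hat p(\bar\zeta+\alpha)=\gamma_+\hat Z(\bar\zeta),\qquad\gamma_-=\frac{\Gamma(\zeta-\alpha)}{\Gamma(\zeta)},\quad\gamma_+=\frac{\Gamma(\bar\zeta+\alpha)}{\Gamma(\bar\zeta)}.$$

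We use the standard estimate $\Gamma(\zeta\pm\alpha)/\Gamma(\zeta)=\zeta^{\pm\alpha}(1+O(1/|\zeta|))$, which is uniform as $|\zeta|\to\infty$ in the right half-plane [15, §5.11(iii)]. It gives $\ell^\alpha|\gamma_-|\le C$. Then (3.8) with $b=c=\ell-\alpha$ proves (3.5).

Let $J(\xi)=\hat p(\zeta)\cdot\hat Y(\bar\zeta)/(2\pi)$, so that $\int|J|\le\|p\|_W\|Y\|_W$. Apply (3.8) to $(p,Y)$, $(Y,p)$ and $(Z,Y)$, with $(b,c)=(\ell,\ell)$, $(\ell-\alpha,\ell+\alpha)$ and $(\ell-\alpha,\ell)$ respectively. Using the symmetry of $\mathcal K$ in the second case, we get

$$\langle Y,p\rangle_W=\int J=\int\gamma_-\gamma_+J,\qquad\langle Y,\omega Z\rangle_W=\int\ell^\alpha\gamma_-J.$$

Therefore

$$\langle Y,p-\omega Z\rangle_W=\int\Big(\frac{1+\gamma_-\gamma_+}2-\ell^\alpha\gamma_-\Big)J.$$

With $\psi=|\arg\zeta|$, the multiplier has modulus at most $|\cos^\alpha\psi-\cos\alpha\psi|+C\lambda$. Concavity of $\ln\sin$ gives

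$$\sin\alpha\psi\ge(\sin\psi)^{2-\alpha}(\sin2\psi)^{\alpha-1}\ge\cos^{\alpha-1}\psi\,\sin\psi.$$

So $\cos^\alpha\psi-\cos\alpha\psi$ increases on $[0,\pi/2]$ from $0$ to $|\cos(\alpha\pi/2)|$. This proves (3.6).

Extend all functions by zero to $t<0$. The delays $\mathcal S_jp=p(\cdot-j)$, $j\ge0$, are contractions for $\|\cdot\|_W$, because the weight decreases. Since $|Y-\bar Y|\le\int_0^1|\mathcal S_jY'|\,dj$, we have $\|Y-\bar Y\|_W\le\|Y'\|_W$. Moreover $Y'=\varphi*\mathcal Kp$, where $\varphi(t)=t^{\alpha-2}/\Gamma(\alpha-1)$ for $t>0$. Hence

$$Y'=\lambda(Y-\mathcal S_\ell Y)+\lambda\int_0^\ell(\varphi-\mathcal S_j\varphi)*\mathcal Kp\,dj.$$

For $j\le\ell$ we have $\|\varphi-\mathcal S_j\varphi\|_{L^1(0,\infty)}=2j^{\alpha-1}/\Gamma(\alpha)\le3\ell$. Minkowski's inequality now gives (3.7). □

### 3.3. $O(\epsilon^{-3/2})$ complexity

Let $q(d)=g_k^\top d+\frac12d^\top H_kd$. As in [4], we show that a failure of acceleration certifies a large decrease. As in [1], we work in a norm built from the Hessian. In our case the method does not know this norm.

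**Lemma 3.4.** *If step 4 of Algorithm 2.2 is reached, then $q(d)<-\lambda^2\sigma h^2$ for some $d\in V$ with $\|d\|\le h$.*

*Proof.* Suppose instead that

$$q(d)\ge-\lambda^2\sigma h^2\qquad(d\in V,\ \|d\|\le h).\tag{3.9}$$

*Step 1: a new norm on $V$.* Let $P$ be the orthogonal projector onto $V$, and put $A=I+PH_k/\sigma$ on $V$. Adding (3.9) for $d$ and $-d$ gives $A\succeq(1-2\lambda^2)I$. Equip $V$ with the inner product $u\cdot v=u^\top Av$ and its norm $|\cdot|$. In this inner product, the gradient of $q|_V$ is

$$R(y)=\hat g+\hat Hy,\qquad\hat g=A^{-1}Pg_k,\qquad\hat H=\sigma(I-A^{-1}).$$

The operator $\hat H$ is self-adjoint, with norm at most $\sigma$. Applying (3.9) along $-\hat g$ with $|d|=\lambda h$ gives $|\hat g|\le\frac32\lambda\sigma h$.

The quotient $c_t$ differs from $G_t^\top H_kG_t/\|G_t\|^2$ by at most $5D/h^2\le\sigma$. Hence

$$|u_t|\le\nu_t\le C|u_t|,\qquad|y_t|\le h.\tag{3.10}$$

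*Step 2: $G_t$ approximates $R(y_t)$ in the new norm.* Fix $t$ and drop the index. Let $s\in V$ be the step that produced $G$, and put

$$r_V=P\big(g_k+H_k(y+s)\big)=AR+\sigma(A-I)s.$$

Set $\theta_1=\theta+4\lambda<1$. Since $G\in V$, Pythagoras' theorem and (3.2) give $\|r_V-G\|\le\theta_1\|r_V\|$. By (3.1), $r_V^\top s\le-\sigma\|s\|^2/2$, and so

$$\sigma\big(|s|^2-\tfrac12\|s\|^2\big)\le|R||s|\le2\sigma h|s|.$$

As $\|s\|^2\le\frac43|s|^2$, we get $|s|\le6h$ and $\|s\|<8h$. Thus $G=-\sigma s$ and $r_V-G=A\rho$, where $\rho=R-G$.

The inequality $\|A\rho\|\le\theta_1\|G+A\rho\|$ now gives $|\rho|\le C|G|$ and

$$(1-\theta_1^2)\|A\rho\|^2\le\theta_1^2\big(\|G\|^2+2\rho\cdot G\big).$$

Using $A\succeq(1-2\lambda^2)I$ on both sides, we obtain $|\rho|^2\le\theta_1^2|R|^2+C\lambda^2|G|^2$. Together with (3.2), this yields

$$|R-G|\le\theta|R|+C\lambda|G|,\qquad|R|\le C|G|,\qquad|G|\ge\epsilon/C.\tag{3.11}$$

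*Step 3: the rejected candidates.* Since step 3 of the algorithm failed, $q(\pm\lambda^2y)\ge-6D$. Hence

$$y^\top H_ky\ge-12\lambda\epsilon h,\qquad|g_k^\top y|\le6\lambda^3\epsilon h+\tfrac12\lambda^2y^\top H_ky.$$

Also $y^\top H_ky=R\cdot y-g_k^\top y\le Ch|G|+|g_k^\top y|$. Therefore

$$|g_k^\top y|\le C\lambda^2h|G|,\qquad-q(y)\le C\lambda h|G|.\tag{3.12}$$

*Step 4: continuous time.* Put $u(t)=u_{\lfloor t\rfloor}$ and $\eta(t)=1+\nu_{\lfloor t\rfloor}$. Let $w=I^\alpha\eta$, which is nondecreasing and has $w(i)=w_i$. On $V\times\mathbb R$ define $p=(u,\lambda\eta)$ and

$$\mathcal K(v,\xi)=-\frac{\lambda^2}\sigma\Big(\hat Hv+\frac{\xi\hat g}{\lambda h},\ \frac{\hat g\cdot v}{\lambda h}\Big).$$

This operator is self-adjoint, with norm at most $3\lambda^2$. Let $Z$ and $Y$ be as in Lemma 3.3. They vanish at $0$, and for $1\le i<T$,

$$Z(i)=w_i\Big(\frac{y_i}h,\lambda\Big),\quad Y(i)=-\frac{\lambda^2w_i}{\sigma h}\Big(R(y_i),\frac{g_k^\top y_i}{\lambda h}\Big),\quad Y(i)\cdot Z(i)=-\frac{2\lambda^2w_i^2}{\sigma h^2}q(y_i).$$

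By (3.11) and (3.12), for $0\le i<T$,

$$|(u_i,0)-Y(i)|\le\theta|Y(i)|+C\lambda|u_i|,\quad|Y(i)|\le C|u_i|,\quad Y(i)\cdot Z(i)\le C\lambda w(i)|u_i|.\tag{3.13}$$

For $i\ge\lambda T$ we have $w_i\ge i^\alpha/2\ge\kappa/(2\lambda^2)$, so $|u_i|\ge1/C$. The interval $[\lambda T,T]$ carries the fraction $(1-\lambda)^{2/\lambda}\ge1/16$ of the weight. With (3.10), this gives

$$0<\|\eta\|_W\le C\|u\|_W\le C\|p\|_W.\tag{3.14}$$

*Step 5: the contradiction.* From (3.7) and $\|\bar Y\|_W\le C\|p\|_W$ we get $\|Y-\bar Y\|_W\le C\lambda\|p\|_W$. Then (3.13) and (3.14) give

$$\|p-Y\|_W\le\theta\|Y\|_W+C\lambda\|p\|_W.$$

It follows that $\|p\|_W\le4\|Y\|_W$ and $\|p-Y\|_W\le(\theta+C\lambda)\|Y\|_W$. By (3.1),

$$\langle Y,p\rangle_W\ge\big(\sqrt{1-\theta^2}-C\lambda\big)\|Y\|_W\|p\|_W.\tag{3.15}$$

On the other hand, let $i=\lfloor t\rfloor$. The symmetry of $\mathcal K$ and the bound $|Z|\le2w$ give

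$$Y\cdot Z=Y(i)\cdot Z(i)+(Y-\bar Y)\cdot(Z+Z(i))\le Cw\big(\lambda|u|+|Y-\bar Y|\big).$$

Applying (3.5) to $\eta$ gives $\|\omega w\|_W\le C\|p\|_W$. Hence $\langle Y,\omega Z\rangle_W\le C\lambda\|p\|_W^2$. Comparing (3.6) with (3.15), we find

$$\sqrt{1-\theta^2}\le|\cos(\alpha\pi/2)|+C\lambda.$$

This is false for small $\lambda$, because $1<\alpha<\alpha_\theta$ and $|\cos(\alpha_\theta\pi/2)|=\sqrt{1-\theta^2}$. □

We can now prove the main result.

**Theorem 3.1.** *Suppose Assumptions 3.1–3.3 hold, $1<\alpha<\alpha_\theta$ and $\lambda\le\lambda_0(\theta,\alpha)$. Then Algorithm 2.2 stops at a point with $\|g(x)\|\le\epsilon/(1-\theta)$ after*

$$O\Big(n^{1/(1+\alpha)}\ln(2n)\,\frac{\sqrt M\,\Delta}{\epsilon^{3/2}}+n\ln\Big(2+\frac L{\sqrt{M\epsilon}}\Big)\Big)$$

*function and gradient evaluations. The constant depends only on $\theta$, $\alpha$ and $\lambda$.*

*Proof.* By (3.1), a step chosen in step 1 decreases $f$ by at least

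$$\tfrac14\|\tilde g_k\|\min\{h,\|\tilde g_k\|/(2L)\}\ge(1-\theta)^2D/8.$$

A step chosen in step 3 decreases $f$ by at least $D$.

In step 4, each sample differs from the corresponding value of $f(x_k)+q$ by at most $2D$. In the coordinates $d=h\sum\xi_iv_i$, each coefficient of the interpolant therefore has error at most $CD$. Since $\|\xi\|_1\le\sqrt T$ on the ball, the interpolant has uniform error at most $CTD$ there. Lemma 3.4 and $T\le\kappa$ give

$$f(x_k)-f(x_{k+1})\ge\lambda^{-3}\kappa D-CTD\ge TD.$$

The number of iterations is thus $K=O(1+\Delta/D)$. Step 4 costs $O(T^2)$ evaluations and occurs at most $\Delta/(TD)$ times. The remaining cost is $O(T)$ per iteration and $O(1)$ per update.

We bound the updates by Lemma 3.2. Both $T$ and $n/\kappa$ are $O(n^{1/(1+\alpha)})$, and $\sigma\ge\sqrt{M\epsilon}$. Finally,

$$\ln(1+L\Delta/\epsilon^2)\le\ln(1+L/\sqrt{M\epsilon})+\sqrt M\Delta\epsilon^{-3/2}.$$

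Since $D=\lambda^{15/2}\epsilon^{3/2}/\sqrt M$, the bound follows. □

Given $\beta>\beta_\theta$, choose $\alpha$ with $1/(1+\alpha)<\beta$ and replace $\epsilon$ by $(1-\theta)\epsilon$. This proves (1.2).

### 3.4. Linear convergence

The linear rate in [16, Theorem 3.5] deteriorates with the condition number. With a Lipschitz Hessian, restarts give an asymptotic rate that does not.

**Corollary 3.1.** *Suppose Assumptions 3.1 and 3.2 hold, and (2.1) holds with $\theta<1$ and $\delta_k\le\|g_k\|^2/L$. Suppose also that $\|g(x)\|^2\ge2\mu(f(x)-\inf f)$ for all $x$ and some $\mu>0$. Then, for all sufficiently small $\epsilon$, restarting Algorithm 2.2 reaches $\|g(x)\|\le\epsilon$ with at most $C_\theta\,n\ln(1/\epsilon)$ evaluations, where $C_\theta$ depends only on $\theta$.*

*Proof.* Fix $\alpha$ and $\lambda$ in terms of $\theta$. Run $j$ uses the tolerance $\epsilon_j=\exp(-(4/3)^j)$ and starts at the previous output. For $j\ge1$, its initial gap is at most $C\epsilon_{j-1}^2/\mu=C\epsilon_j^{3/2}/\mu$. By Theorem 3.1 it costs $O(n(4/3)^j)$ evaluations, plus a problem-dependent constant independent of $j$. Sum up to the first $j$ with $\epsilon_j\le(1-\theta)\epsilon$. The problem-dependent constants contribute only a multiple of $\ln\ln(1/\epsilon)$. □

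## 4. Optimality of the Exponent $\beta_\theta$

In this section a query returns the exact value $f(x)$ and a gradient with relative error at most $\theta$. The output of a method counts as a query. The letter $C$ now denotes absolute constants.

**Theorem 4.1.** *Let $\theta\in[0,1)$ and $\epsilon=1/8$. For infinitely many $n$ there are $L,M,\Delta$ with*

$$\sqrt M\,\Delta\,\epsilon^{-3/2}\le Cn^{2-\beta_\theta}\ln^3n,\qquad L/\sqrt{M\epsilon}\le Cn$$

*and with the following property. For every deterministic method there are a function $f$ on $\mathbb R^n$ and an oracle such that Assumptions 3.1 and 3.2 hold, $f(0)-\inf f\le\Delta$, and the first $n^2/C$ queries all have $\|g(x)\|>\epsilon$. Consequently, no deterministic method satisfies (1.2) with $\beta<\beta_\theta$.*

We use the resisting oracle technique of [5] and a chain of quadratic blocks with linear readouts, as in Zhou [23]. The use of an affine inexact oracle, analyzed in the complex plane, is close to [20]. Our construction runs many such chains one after another in the same space.

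Throughout, $\alpha=\alpha_\theta$ and $m$ is a large integer.

**Lemma 4.1.** *On $\mathbb R^{2m+4}$ there are a symmetric matrix $H$, a matrix $\tilde H$ and vectors $b,c$ such that $I\preceq H\preceq5m^\alpha I$, $\|b\|=1$, $\|c\|=4$, $c^\top b=1$, and*

$$c^\top\tilde H^lb=0\quad(1\le l\le m),\qquad\|\tilde Hy-Hy\|\le\theta\|Hy\|\quad\text{for all }y.$$

*Proof.* Let $z_0=1-1/m$ and $\Lambda(z)=1/z_0-m^\alpha(1-z)^\alpha/z$, so that $\Lambda(z_0)=0$. Let $\Omega$ be the image of the unit circle under $\Lambda$. For $z=e^{it}$ with $0<t<2\pi$, the argument of $-(1-z)^\alpha/z$ is $(\pi-t)(1-\alpha/2)$. Thus every $\mu\in\Omega$ satisfies $|\arg\mu|\le\arcsin\theta$ and $1\le|\mu|\le5m^\alpha$.

Let $P$ be a real polynomial of degree at most $m$. The maximum principle for $z^mP(\Lambda(z))$ gives

$$|P(0)|\le z_0^{-m}\max_\Omega|P|\le4\max_\Omega|P|.$$

By separation, the functional $P\mapsto P(0)/4$ lies in the convex hull of the functionals $P\mapsto\operatorname{Re}(\bar\omega P(\mu))$ with $\mu\in\Omega$ and $|\omega|=1$. By Carathéodory's theorem, it is a convex combination of $m+2$ of them, with data $(\mu_j,\omega_j)$ and weights $\pi_j$.

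On $\mathbb C^{m+2}\cong\mathbb R^{2m+4}$, take

$$b_j=\sqrt{\pi_j},\quad c_j=4\sqrt{\pi_j}\,\omega_j,\quad H=\operatorname{diag}(|\mu_j|),\quad\tilde H=\sqrt{1-\theta^2}\operatorname{diag}(\mu_j).$$

The identities follow by taking monomials for $P$. The bound on $\arg\mu_j$ gives $\big|\sqrt{1-\theta^2}\,\mu_j-|\mu_j|\big|\le\theta|\mu_j|$. □

Fix smooth, nonnegative, nondecreasing functions $\Psi,\Phi,\Theta$ with compactly supported derivatives, such that:

- $\Psi$ vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1/2,\infty)$;
- $\Phi'\ge2$ on $[-1,1]$;
- $\Theta=0$ on $(-\infty,0]$, and $\Theta'\ge1$ on $[1,3]$.

Let $N=\lceil m^\alpha\rceil$ and $J=Nm$. For $\xi=(s_i,y_i)_{i=1}^{2N}$ with $s_i\in\mathbb R$ and $y_i\in\mathbb R^{2m+4}$, put $p_0=1$, $p_i=c^\top y_i$ and $\bar s=N^{-1}\sum_{i>N}s_i$. Define

$$F(\xi,\zeta)=\sum_{i=1}^{2N}\Big[\tfrac12(y_i-s_ib)^\top H(y_i-s_ib)+\tfrac12s_i^2-\Psi(p_{i-1})\Phi(s_i)\Big]-N\Psi(\bar s)\Phi(\zeta).$$

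If $p_i=0$, then $\nabla_{y_i}F=H(y_i-s_ib)$. Let $\tilde\nabla F$ be $\nabla_\xi F$ with each such component replaced by $\tilde H(y_i-s_ib)$. Its relative error is at most $\theta$.

**Lemma 4.2.** *(i) If $\|\nabla_\xi F\|\le1/8$, then $\bar s\ge1$.*

*(ii) There are nested subspaces $V_0\subset\dots\subset V_J$, the last being the whole space, such that $\xi\in V_l$ with $l<J$ implies $\bar s=0$ and $\tilde\nabla F\in V_{l+1}$.*

*Proof.* (i) We have $\nabla_{y_i}F=H(y_i-s_ib)-\gamma_ic$ with $\gamma_i\ge0$. Hence

$$p_i=s_i+c^\top H^{-1}(\gamma_ic+\nabla_{y_i}F)\ge s_i-\tfrac12,$$

$$-\tfrac14\le\partial_{s_i}F+b^\top\nabla_{y_i}F\le s_i-\Psi(p_{i-1})\Phi'(s_i).$$

If $p_{i-1}\ge1/2$, the second line forces $s_i>1$, and then $p_i\ge1/2$. Induction proves (i).

(ii) Write $l=(i-1)m+j$ with $1\le i\le N$ and $0\le j<m$. In $V_l$, the blocks before $i$ and the variable $s_i$ are free, $y_i\in\operatorname{span}\{\tilde Hb,\dots,\tilde H^jb\}$, and all later blocks vanish. On $V_l$ we have $p_i=0$ and $\bar s=0$. So the later components of $\tilde\nabla F$ vanish, and its $y_i$ component lies in $\operatorname{span}\{\tilde Hb,\dots,\tilde H^{j+1}b\}$. □

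*Proof of Theorem 4.1.* Let $x=(u,z)$ with $u\in\mathbb R^{2N(2m+5)+J}$ and $z\in\mathbb R^{2J}$. Then $n\asymp J$ and $N\asymp n^{1-\beta_\theta}$.

Take isometric embeddings $U_1,\dots,U_J$ of the $\xi$-space into the $u$-space, and orthonormal vectors $v_1,\dots,v_J$ in the $z$-space. Put $k=\lceil\ln N\rceil$, $\chi(t)=\Psi(2-t)$, $\psi(t)=\Psi(t-2)^k$, and

$$\zeta_j=\frac{v_j^\top z}N,\qquad a_j=\prod_{i\le j}\psi(\zeta_i),\qquad w_j=a_{j-1}\chi(\zeta_j),$$

$$F_j=F(U_j^\top u,\zeta_j)+\tfrac12\|u-U_jU_j^\top u\|^2.$$

At any point at most one $w_j$ is nonzero, and the others vanish there with all their derivatives. Choose large absolute constants $C_1,C_2,C_3$ in this order. With $\rho_0=C_1\sqrt N$ and $\Xi(\rho)=C_2[(\rho-\rho_0)_+^3-(\rho-2N)_+^3]$, define

$$f=\chi\Big(\frac{\|u\|}N\Big)\sum_jw_jF_j+\Xi(\|u\|)+\frac{\|z\|^2}{2N}-C_3kN\sum_ja_{j-1}\Theta(\zeta_j).$$

*Step 1: smoothness.* We have $|\psi^{(l)}|\le Ck^l$ for $l\le3$. Since $1-\psi\ge0$, also $\psi'^2\le Ck^2(1-\psi)$. Consider a line $\zeta+t\eta/k$ with $\|\eta\|\le1$. The absolute Taylor coefficients of order at most $3$ of the $i$th factor of $a_j$ sum to at most

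$$\psi+C\sqrt{1-\psi}\,|\eta_i|+C\eta_i^2\le1+C\eta_i^2.$$

The product of these bounds is at most a constant. Hence $\|\nabla_z^la_j\|\le C(k/N)^l$ for $l\le3$.

The terms $\Psi(p_{i-1})\Phi(s_i)$ involve disjoint groups of variables, and $\|\nabla\bar s\|=N^{-1/2}$. Therefore $\|\nabla^lF_j\|\le CN^{3-l}$ for $l\le3$ and $\|u\|\le2N$. The Hessian of $\Xi(\|u\|)$ is $C$-Lipschitz and has norm at most $CN$. Since $J\le N^2$, we may take

$$L=Ck^3N,\qquad M=Ck^4,\qquad\Delta=CkNJ.$$

These values satisfy the bounds in the theorem.

*Step 2: no cancellation in $\nabla_uf$.* Write $F_j=Q_j+R_j$, where $Q_j$ is the quadratic part. Then

$$\|u\|^2/6\le Q_j\le CN\|u\|^2,\qquad-CN\le R_j\le0,\qquad\|\nabla_uR_j\|\le C\sqrt N.$$

Thus

$$u^\top\nabla_uF_j\ge2Q_j-C\sqrt N\|u\|,\tag{4.1}$$

and for large $C_1$ this is nonnegative when $\|u\|\ge\rho_0$. We have

$$\nabla_uf=\chi(\|u\|/N)\sum_jw_j\nabla_uF_j+\tau\frac u{\|u\|},\qquad\tau=\Xi'(\|u\|)+\frac{\chi'(\|u\|/N)}N\sum_jw_jF_j.$$

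Here $\tau=0$ for $\|u\|\le\rho_0$. For large $C_2$ we have $\tau\ge0$ everywhere and $\tau\ge1$ when $\|u\|\ge\rho_0+1$. Consequently

$$\|\nabla_uf\|\ge\chi(\|u\|/N)\,w_j\|\nabla_uF_j\|\quad\text{for all }j,\tag{4.2}$$

and $\|\nabla_uf\|\ge1$ when $\|u\|\ge\rho_0+1$.

*Step 3: if $\|\nabla f\|\le1/8$, then every $\zeta_j\ge3$.* By Step 2, $\|u\|\le C\sqrt N$, so $\chi(\|u\|/N)=1$. Suppose that $j$ is the first index with $\zeta_j<3$. Then $a_{j-1}=1$. Write $\partial=v_j^\top\nabla_z$.

If $\zeta_j\le1$, then $w_j=1$. By (4.2) and Lemma 4.2(i), $\partial f\le\zeta_j-\Phi'(\zeta_j)\le-1$, a contradiction.

If $1<\zeta_j<3$, then

$$\partial f\le3-C_3k+\sum_{i\ge j}\partial(w_iF_i).$$

The term $i=j$ is at most $C$, because $\chi'\le0$, $F_j\ge-CN$ and $\partial F_j\le0$. Suppose $w_i\ne0$ for some $i>j$, and abbreviate $\psi=\psi(\zeta_j)$. By (4.1) and (4.2), $w_iF_i\le CN$. Also $w_iF_i\le CN^2\psi$. Hence $w_iF_i\le CN(N\psi)^{1/k}$. Since $\psi'\le Ck\psi^{1-1/k}$,

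$$\partial(w_iF_i)=\frac{\psi'}{N\psi}w_iF_i\le CkN^{1/k}\le Ck.$$

These constants do not depend on $C_3$. For large $C_3$ we get $\partial f\le-1$, again a contradiction.

*Step 4: the oracle.* Define $\tilde g$ by replacing $\nabla_\xi F$ with $\tilde\nabla F$ in the formula for $\nabla f$. By (4.2), its relative error is at most $\theta$.

Divide the first $J^2$ queries into $J$ stages of $J$ queries each. We construct $U_j$ during stage $j$. At the end of that stage we choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to the $z$-parts of the queries of the stage. These queries then have $\zeta_j=0$, so all terms of index greater than $j$ vanish near them.

At the start of stage $j$, define $U_j$ on $V_0$ as an arbitrary isometry. When query $l\in\{0,\dots,J-1\}$ of the stage arrives, $U_j$ is fixed on $V_l$. Extend it isometrically to $V_{l+1}$, with the new directions orthogonal to the $u$-parts of all queries made so far in this stage. The dimension of the $u$-space leaves room for this.

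For the final embedding, $U_j^\top u$ then lies in $V_l$ and is already determined. By Lemma 4.2(ii), $\bar s=0$ and $\tilde\nabla F\in V_{l+1}$. So the exact value and the reported gradient depend neither on $v_j$ nor on later choices. All answers are therefore consistent with one function and one oracle.

Every query has some $\zeta_j=0$. By Step 3, all $J^2\ge n^2/C$ queries have gradient norm above $1/8$. For $\beta<\beta_\theta$, the expression (1.2) is $o(n^2)$ on these instances. □

## 5. Conclusions

For functions with Lipschitz gradient and Lipschitz Hessian, the order $\epsilon^{-2}$ of [16] can be reduced to $\epsilon^{-3/2}$ at every relative gradient error below one, without assuming bounded quasi-Newton matrices. The price is a factor $n^\beta$. For deterministic methods, the infimum of the exponents $\beta$ for which (1.2) can hold is exactly $\pi/(3\pi-2\arcsin\theta)$.

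The results have several limits. Unlike adaQN, our method needs $L$, $M$ and $\theta$ as inputs. We count evaluations only; the linear algebra is dense, the constants are large, and we report no experiments. The lower bound concerns one joint scaling of $n$ and the accuracy, and not fixed $n$ with $\epsilon\to0$. The endpoint $\beta=\beta_\theta$ for $\theta>0$, and the complexity of randomized methods, are not settled here.

## References

[1] D. Adil, B. Bullins, A. Sidford, and C. Zhang, Balancing gradient and Hessian queries in non-convex optimization, *arXiv:2510.20786*, 2025.

[2] H.W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, 1945.

[3] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, **26** (1989), 727–739.

[4] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions, *arXiv:1705.02766*, 2017.

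[5] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71–120.

[6] R.G. Carter, On the global convergence of trust region algorithms using inexact gradient information, *SIAM J. Numer. Anal.*, **28** (1991), 251–265.

[7] N. Doikov and G.N. Grapiglia, First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians, *arXiv:2309.02412*, 2023.

[8] O. Gannot, A frequency-domain analysis of inexact gradient methods, *arXiv:1912.13494*, 2019.

[9] H. Hamaguchi, N. Marumo, and A. Takeda, Practical regularized quasi-Newton methods with inexact function values, *arXiv:2603.10642*, 2026.

[10] R. Jiang, Q. Jin, and A. Mokhtari, Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence, in: *Conference on Learning Theory*, 2023.

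[11] R. Jiang, A. Mokhtari, and F. Patitucci, Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods, *arXiv:2412.02175*, 2024.

[12] H. Li and Z. Lin, Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity, *arXiv:2201.11411*, 2022.

[13] N. Marumo, Parameter-free accelerated quasi-Newton method for nonconvex optimization, *arXiv:2512.09439*, 2025.

[14] A. Mokhtari and F. Patitucci, Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse, *arXiv:2610.40608*, 2026.

[15] F.W.J. Olver *et al.* (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[16] H. Ruan and W.H. Yang, Adaptive regularized quasi-Newton method using inexact first-order information, *J. Comput. Math.*, doi:10.4208/jcm.2306-m2022-0279, 2023.

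[17] N.Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[18] M.V. Solodov and B.F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.*, **6** (1999), 59–70.

[19] S.W. Thomas, *Sequential Estimation Techniques for Quasi-Newton Algorithms*, PhD Thesis, Cornell University, 1975.

[20] A. Vasin and A. Gasnikov, Applying potential theory to lower bounds for gradient methods with a relative error oracle, *arXiv:2611.38643*, 2026.

[21] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension, *arXiv:2610.22208*, 2026.

[22] Y. Xie, R.H. Byrd, and J. Nocedal, Analysis of the BFGS method with errors, *SIAM J. Optim.*, **30** (2020), 182–209.

[23] D. Zhou, Sharp first-order lower bounds for higher-order smooth nonconvex optimization, *arXiv:2606.05438*, 2026.
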